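# THE WEAKEST LINE SEARCHES FOR A CONVERGENCE CRITERION OF THREE-TERM CONJUGATE GRADIENT METHODS

Claude

*Autonomous unpublished manuscript*

**Abstract:** Du and Chen proved that, under their Wolfe-type line search, a three-term conjugate gradient method with descent directions and a controlled third term has $\liminf\|g_k\|=0$ whenever $\sum\|d_k\|^{-2}=\infty$. We consider all feasible line search rules that test only the length of the step, the decrease and the two end slopes. We determine exactly which of them make this criterion valid for functions with a Lipschitz gradient and a bounded level set. Each of the remaining rules has a counterexample in two variables. In particular, a rule of this class with no upper bound on the new slope works if and only if it implies the conditions of Du and Chen, with problem-dependent constants.

**AMS Subject Classification:** 65K05, 90C30

**Key Words:** unconstrained optimization, line search, three-term conjugate gradient method, counterexample

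## 1. Introduction

Let $f:R^n\to R$ have gradient $g$, and write $g_k=g(x_k)$. A three-term conjugate gradient method for minimizing $f$ generates

$$x_{k+1}=x_k+\alpha_kd_k,\qquad \alpha_k>0, \tag{1}$$

$$d_1=-g_1,\qquad d_k=-g_k+\beta_kd_{k-1}+\gamma_kd_{r(k)}\quad(k\ge2), \tag{2}$$

where $r(k)<k$ is the index of the latest restart. Such directions originate with Beale [1] and Powell [10]. When $\gamma_k\equiv0$ we have a two-term method. An example is the Polak-Ribière-Polyak (PRP) method, with $\beta_k=g_k^T(g_k-g_{k-1})/\|g_{k-1}\|^2$. The variant PRP+ uses the positive part of this number.

Suppose that the third term is controlled by

$$\|\gamma_kd_{r(k)}\|\le\sigma_1\|g_k\|,\qquad \gamma_kg_k^Td_{r(k)}\le\sigma_2|\beta_kg_k^Td_{k-1}|, \tag{3}$$

with constants $\sigma_1,\sigma_2>0$. Many convergence proofs rest on the case $p=2$ of the criterion

$$\sum_{k\ge1}\frac1{\|d_k\|^p}=\infty\quad\Longrightarrow\quad\liminf_{k\to\infty}\|g_k\|=0. \tag{4}$$

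Dai, Han, Liu, Sun, Yin and Yuan [2] established it for two-term descent methods under the strong Wolfe search. Dai and Yuan [3] treated three-term methods under the same search. Du and Chen [6] asked for a weaker search, and proved (4) with $p=2$ under

$$f(x_{k+1})-f(x_k)\le-\rho\alpha_k^2\|d_k\|^2,\qquad g_{k+1}^Td_k\ge-2\sigma\alpha_k\|d_k\|^2, \tag{5}$$

where $0<\rho<\sigma<1$. Decrease conditions of this form also appear in [4] and [8].

How much further can the line search be weakened? We answer this for all feasible rules that test only the length of the step, the decrease of $f$, and the slopes at the two ends. No continuity or particular form of the rule is assumed.

- Criterion (4) holds exactly when the decrease dominates the $p$-th powers of *both* end slopes (Theorem 1). No such rule allows $p<2$.
- Among rules with no upper bound on the new slope, the conditions (5) are necessary for $p=2$, up to their constants (Theorem 2).
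- Among scale-invariant rules, a relaxed form of the strong Wolfe conditions is necessary and sufficient (Theorem 3).
- If a rule has no upper slope bound and accepts long steps with arbitrarily small decrease and initial slope, then PRP and PRP+ can themselves fail (Theorem 4).

The earlier counterexamples known to us concern a fixed line search; see Powell [11], Dai et al. [2], Mascarenhas [9] and, recently, Diao [5]. The role of an upper slope bound is already visible in [2], and we claim no novelty for the failure of (4) under the standard Wolfe rule alone. The sufficiency half of Theorem 1 follows the argument of [2], [3], [6]. Our main contribution is the converse, which requires a counterexample for an arbitrary set of acceptable steps.

Section 2 contains the definitions and four lemmas. The theorems are proved in Section 3. Section 4 gives an explicit rule containing both (5) and the strong Wolfe search, and describes the limits of the results.

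## 2. Preliminaries

We use two assumptions on the objective function.

(a) The level set $\{x: f(x)\le f(x_1)\}$ is bounded.

(b) $f$ is differentiable and $g$ is Lipschitz continuous on $R^n$.

They imply the assumptions of [6], so our counterexamples also apply in that setting.

Put $u_k=d_k/\|d_k\|$. The *data* of the $k$-th step are

$$s_k=\alpha_k\|d_k\|,\qquad \delta_k=f(x_k)-f(x_{k+1}),\qquad a_k=-g_k^Tu_k,\qquad b_k=g_{k+1}^Tu_k .$$

**Line search rules.** A *rule* is any set $\mathcal R$ of quadruples $(s,\delta,a,b)$ with $s,\delta,a>0$. It is *feasible* if, for every $\varphi\in C^\infty(R)$ with $\varphi'(0)<0$ and $0<\inf\varphi''\le\sup\varphi''<\infty$, there is $s>0$ such that

$$(s,\ \varphi(0)-\varphi(s),\ -\varphi'(0),\ \varphi'(s))\in\mathcal R .$$

The following rules are feasible, where $0<c_1<c_2<1$.

| Rule | Conditions |
|---|---|
| standard Wolfe | $\delta\ge c_1as,\quad b\ge-c_2a$ |
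| strong Wolfe | $\delta\ge c_1as,\quad -c_2a\le b\le c_2a$ |
| Goldstein | $c_1as\le\delta\le c_2as$ |
| Du-Chen (5) | $\delta\ge\rho s^2,\quad b\ge-2\sigma s$ |

A *run* is a finite or infinite sequence (1), (2) all of whose steps have data in $\mathcal R$. In particular, its directions are descent directions.

Let $p>0$. We call $\mathcal R$ *$p$-safe* if (4) holds for every $n$, every $f$ satisfying (a), (b), and every infinite run satisfying (3). We call it *$p$-safe in the plane* if this holds for $n=2$ and $\gamma_k\equiv0$.

For $L\ge1$, let $K_L$ be the set of quadruples with $s,\delta,a>0$ and

$$s\le L,\qquad a\le L,\qquad |a+b|\le Ls,\qquad |\delta-as|\le Ls^2 .$$

Under (a) and (b), the data of a run all lie in one set $K_L$. On $K_L$ we have $b\le L^2$ and $|b|\le2L^2$.

The first lemma describes the directions available to a two-term method in the plane.

**Lemma 1.** *Let $g\in R^2$, let $u$ be a unit vector, and suppose that $b=g^Tu$ satisfies $|b|<\|g\|$. Let $0<a\le\|g\|/2$. Call a unit vector attainable if it has the direction of $d=-g+\beta u$ for some real $\beta$. Consider the two unit vectors $u'$ with $g^Tu'=-a$.*

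*(i) At least one is attainable, with $1/\|d\|\ge|b|/(2\|g\|^2)$.*

*(ii) If $|b|\le a/2$, both are attainable, with $1/\|d\|\ge a/(2\|g\|^2)$.*

*Proof.* Choose orthonormal coordinates in which

$$g=(0,\Gamma),\qquad \Gamma u=(\sqrt{\Gamma^2-b^2},\,b),\qquad \Gamma u'=(\pm\sqrt{\Gamma^2-a^2},\,-a),$$

where $\Gamma=\|g\|$. With $\omega=\sqrt{(\Gamma^2-a^2)/(\Gamma^2-b^2)}$ we have $u'\mp\omega u=-(a\pm\omega b)g/\Gamma^2$. Hence $u'$ is attainable whenever $a\pm\omega b>0$, and then $1/\|d\|=(a\pm\omega b)/\Gamma^2$. For (i), choose the sign with $\pm b\ge0$ and use $\omega\ge1/2$. For (ii), use $\omega\le1$. □

In the next two lemmas $L\ge1$ is fixed, points of $R^2$ are written $x=(\xi,\eta)$, and

$$\Lambda=100L,\qquad G=1000L^2,\qquad Q_v(x)=G\eta+\tfrac12\Lambda(\xi-v)^2 .$$

Every quadruple of $K_L$ can be realized by a step from one of these parabolic valleys to another.

**Lemma 2.** *Let $(s,\delta,a,b)\in K_L$. There are $w\in(0,2L]$, a unit vector $u$, and points $A$ and $B=A+su$ such that $|\xi_A|<w/4$, $|\xi_B-w|<w/4$ and*

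$$\nabla Q_0(A)^Tu=-a,\qquad\nabla Q_w(B)^Tu=b,\qquad Q_0(A)-Q_w(B)=\delta .$$

*Proof.* Put $e=a+b$. For $|z|\le2Ls$ define $u=(u_\xi,u_\eta)$ by

$$u_\eta=-\frac{a+z}G,\qquad u_\xi=\sqrt{1-u_\eta^2}\ge0.99,$$

and set

$$\mu=\frac z{\Lambda u_\xi},\qquad\nu=\frac{e+z}{\Lambda u_\xi},\qquad w=\mu+su_\xi-\nu,\qquad A=(\mu,0).$$

Then $B=(w+\nu,su_\eta)$ and $|\mu|,|\nu|\le s/30$. Thus $s/2\le w\le2s$, and the bounds on $\xi_A,\xi_B$ hold. The two slope equations hold for every $z$. Finally,

$$Q_0(A)-Q_w(B)-\delta=sz+(as-\delta)-\frac{e(e+2z)}{2\Lambda u_\xi^2}.$$

The last two terms together have modulus less than $2Ls^2$. The right-hand side therefore has opposite signs at $z=\pm2Ls$, and vanishes in between. □

A *cell* of $f$ is a set $C=\{x:\xi\in J,\ V(x)\in I\}$ on which $f=V$. Here $I$ and $J\subset(v-L,v+L)$ are open intervals, and

$$V=Q_v+P,\qquad P\in C^\infty(R^2),\qquad\|\nabla P\|\le1,\qquad\|\nabla^2P\|\le1 .$$

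Since $|\partial V/\partial\eta-G|\le1$, the pair $(\xi,V)$ is a global coordinate system, in which $C$ is an open rectangle. In a cell we have $|\partial f/\partial\xi|\le101L^2$, and so

$$G/2\le\|g\|\le2G. \tag{6}$$

Inside a cell a run can be steered, although we have no control over the step lengths that the rule accepts.

**Lemma 3.** *Let $\mathcal R$ be feasible and $p$-safe in the plane. Let $f$ satisfy (a), (b), and let $C$ be a cell of $f$. Suppose that a two-term run ends at $x_m\in C$, with $m\ge2$ and $|b_{m-1}|<G/2$. Let $Y\in C$, $f(Y)<f(x_m)$ and $\varepsilon>0$. Then the run has a two-term continuation inside $C$ to a point $x_l$, $l>m$, such that*

$$\|x_l-Y\|<\varepsilon,\qquad|b_{l-1}|<\varepsilon,\qquad\frac1{\|d_m\|}\ge\frac{|b_{m-1}|}{8G^2}.$$

*Proof.* Let $x\in C$ and $0<a\le1$. The two unit vectors $u$ with $g(x)^Tu=-a$ satisfy $|u_\eta|\le102/999$, so $|u_\xi|\ge3/4$. Their sum has norm $2a/\|g(x)\|<1$, so one points to the right and the other to the left.

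For either of them, $\varphi(s)=V(x+su)$ satisfies $\Lambda/2\le\varphi''\le2\Lambda$ on $R$. By feasibility, $\mathcal R$ accepts a step for $\varphi$. Since $\delta>0$, this step has $s<4a/\Lambda$, and therefore

$$s\le a,\qquad\delta\le as,\qquad|b|\le7a. \tag{7}$$

We call it a *short step with parameter $a$*. If it ends in $C$, it has the same data for $f$ as for $V$.

Fix a small $a\in(0,1]$, and perform the following rounds for $i=1,2,\dots$

1. Take an *auxiliary* short step with parameter $2^{-i}a/14$, in the direction supplied by Lemma 1(i). It ends with $|b|\le a/2$. Stop if now $V\le V(Y)$.
2. Otherwise take a *main* short step with parameter $a$, to the right if $\xi\le\xi_Y$ and to the left if not. Lemma 1(ii) and (6) allow this, with $\|d\|\le8G^2/a$.

The auxiliary steps have total length at most $a$ and total decrease at most $a^2$. A main step moves $\xi$ towards $\xi_Y$ and overshoots by at most $a$. Hence $\xi$ stays within $2a$ of the interval with endpoints $\xi_m,\xi_Y$. By (7) and the stopping test, $V$ stays in $[V(Y)-2a^2,V(x_m)]$. For small $a$, it follows by induction that all the iterates lie in $C$, so all these steps are legitimate.

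The process stops. Otherwise we would have an infinite run with $\|g_k\|\ge G/2$ for $k\ge m$ and with $\|d_k\|\le8G^2/a$ infinitely often, contrary to (4).

Once $|\xi-\xi_Y|\le a$ has occurred, all later iterates satisfy $|\xi-\xi_Y|\le2a$. Up to that moment, each main step reduces $|\xi-\xi_Y|$ by at least $3/4$ of its length. These main steps thus have total length at most $\frac43(2L+a)\le4L$, and $V$ falls by at most $4La+a^2$. For small $a$ this is less than $V(x_m)-V(Y)$, so the process cannot stop earlier.

The final point therefore satisfies $|\xi_l-\xi_Y|\le2a$, $|V(x_l)-V(Y)|\le2a^2$ and $|b_{l-1}|\le a/2$. Taking $a$ small gives the first two assertions. The third follows from Lemma 1(i) and (6) at the first auxiliary step. □

The last lemma is a case of Whitney's extension theorem (see [12], Chapter VI). It is needed only for Theorem 4.

**Lemma 4.** *Let $\{x_k\}\subset R^n$ be bounded. Suppose that numbers $f_k$ and vectors $g_k$ satisfy, for some $M$ and all $k,l$,*

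$$\|g_l-g_k\|\le M\|x_l-x_k\|,\qquad|f_l-f_k-g_k^T(x_l-x_k)|\le M\|x_l-x_k\|^2 .$$

*Then some $f$ satisfying (b) has $f(x_k)=f_k$ and $g(x_k)=g_k$ for all $k$.*

By means of a smooth cutoff we may also make $f$ equal to $\|x\|^2$ outside a large ball, so that (a) holds.

## 3. Main Results

**Theorem 1.** *Let $\mathcal R$ be a feasible rule and $p>0$. The following are equivalent.*

*(i) $\mathcal R$ is $p$-safe.*

*(ii) $\mathcal R$ is $p$-safe in the plane.*

*(iii) For every $L\ge1$ there is $c_L>0$ such that*

$$\delta\ge c_L(a+|b|)^p\qquad\text{for all }(s,\delta,a,b)\in\mathcal R\cap K_L. \tag{8}$$

*Proof.* Clearly (i) implies (ii).

Assume (iii), and consider an infinite run satisfying (3) with $\liminf\|g_k\|>0$. Since $\sum\delta_k<\infty$, we have $\sum(a_k+|b_k|)^p<\infty$. By (2) and (3),

$$|\beta_k|\|d_{k-1}\|\le\|d_k\|+(1+\sigma_1)\|g_k\|.$$

Taking the inner product of (2) with $g_k$ and using (3) again gives

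$$\|g_k\|^2\le a_k\|d_k\|+(1+\sigma_2)|b_{k-1}|\big(\|d_k\|+(1+\sigma_1)\|g_k\|\big).$$

As $b_k\to0$, for all large $k$ we obtain

$$\frac{\|g_k\|^2}{2\|d_k\|}\le a_k+(1+\sigma_2)|b_{k-1}| .$$

Hence $\sum\|d_k\|^{-p}<\infty$, which proves (i).

It remains to show that (ii) implies (iii). Suppose that (ii) holds but (8) fails for some $L$. Then there are $q_j=(\hat s_j,\hat\delta_j,\hat a_j,\hat b_j)\in\mathcal R\cap K_L$ with

$$\hat\delta_j/m_j^p\to0,\qquad\text{where } m_j=\hat a_j+|\hat b_j| .$$

Put $N_j=\lceil m_j^{-p}\rceil$. The $m_j$ are bounded, so $N_j\hat\delta_j\to0$. We shall construct a run that uses $q_j$ at least $2N_j$ times, by jumping back and forth between two valleys.

*Step 1. A function with two valleys.* Fix $\kappa\in C^\infty(R)$, supported in $[1/4,2]$, with $\kappa(t)=\frac12-t$ on $[3/4,5/4]$. For $0<w\le2L$ put $h_w(\xi)=\Lambda w^2\kappa(\xi/w)$, and put $h_0=0$. These functions are supported in $[0,4L]$ and have uniformly bounded second derivatives. They depend continuously on $w\in[0,2L]$ in the $C^1$ norm. The function $F_w=Q_0+h_w(\xi)$ satisfies

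$$F_w=Q_0\ \text{ for }\xi\le w/4,\qquad F_w=Q_w\ \text{ for }|\xi-w|\le w/4 .$$

Let $w_j$ be the number given by Lemma 2 for $q_j$, and let $\varepsilon_j=10^{-j}$. After passing to a subsequence of the $q_j$, we may assume that $w_j\to w_*$ and that $\Delta_j=h_{w_j}-h_{w_*}$ satisfies

$$|\Delta_j|\le\varepsilon_j^2,\qquad|\Delta_j'|\le\varepsilon_j^2,\qquad 4N_j\hat\delta_j<\varepsilon_j. \tag{9}$$

Fix $\chi\in C^\infty(R)$, supported in $[2,9]$ and equal to $1$ on $[3,8]$. Define

$$F=F_{w_*}+\sum_{j\ge1}\chi(F_{w_*}/\varepsilon_j)\,\Delta_j(\xi)+\big(\min\{\eta+L,0\}\big)^2 .$$

The terms of the series have disjoint supports. These lie in the strip $0\le\xi\le4L$, where the first and second derivatives of $F_{w_*}$ are bounded. By (9), the $j$-th term has $C^1$ norm $O(\varepsilon_j)$, and its Hessian is bounded independently of $j$. Thus $F$ has a Lipschitz gradient. Also $F(x)\to\infty$ as $\|x\|\to\infty$.

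Choose $t_j\in(0,L)$ so that $h_{w_j}$, $h_{w_{j+1}}$ and $h_{w_*}$ vanish for $|\xi|<t_j$. Consider the sets

$$\begin{aligned}
\Omega_j^-&=\{|\xi|<w_j/4,\ \ 4\varepsilon_j<Q_0<7\varepsilon_j\},\\
\Omega_j^+&=\{|\xi-w_j|<w_j/4,\ \ 4\varepsilon_j<Q_{w_j}<7\varepsilon_j\},\\
\Omega_j^0&=\{|\xi|<t_j,\ \ 4\varepsilon_{j+1}<Q_0<7\varepsilon_j\}.
\end{aligned}$$

On all of them $\eta>-L$. On $\Omega_j^\pm$ we have $3\varepsilon_j<F_{w_*}<8\varepsilon_j$, so $F=F_{w_j}$. On $\Omega_j^0$ we have $F=Q_0$. Hence all these sets are cells of $F$, with $P=0$.

*Step 2. The route.* Stage $j$ of the route consists of the following points, in order.

- It starts at the point with $\xi=0$ and $F=6\varepsilon_j$.
- For $i=1,\dots,2N_j$, it visits the two ends of a segment with data $q_j$, at the levels $6\varepsilon_j-(2i-1)\hat\delta_j$ and $6\varepsilon_j-2i\hat\delta_j$. For odd $i$, this segment is a vertical translate of the one in Lemma 2, and leads from $\Omega_j^-$ to $\Omega_j^+$. For even $i$, it is a vertical translate of the mirror image of that segment in the line $\xi=w_j/2$, and leads back.
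- It ends at the point with $\xi=0$ and $F=5\varepsilon_j$.

The data are indeed $q_j$, because the reflection exchanges $Q_0$ and $Q_{w_j}$, and a vertical translation adds the same constant to both.

Concatenate the stages into one sequence $X_1,X_2,\dots$ By (9), $F(X_i)$ is strictly decreasing. Call $(X_{i-1},X_i)$ a *jump* if it is one of the above segments, and a *walk* otherwise. Each jump is preceded and followed by a walk. The two points of each walk lie in a common cell from Step 1.

We also need an initial steepest descent step. Feasibility for $\varphi(s)=-s+s^2/2$ gives $(s_1,\delta_1,1,b_1)\in\mathcal R$ with $s_1<2$ and $b_1=s_1-1$. Put

$$u_1=\big(\sqrt{1-b_1^2/G^2},\ b_1/G\big),\qquad X_0=X_1-s_1u_1 .$$

The point $X_0$ has $\xi<0$, and $b_1<s_1/2$, so

$$F(X_0)-F(X_1)\ge-s_1b_1+\Lambda s_1^2/4>0.$$

Let $\ell_i=\frac12(F(X_{i-1})+F(X_i))$ for $i\ge1$. For each walk $(X_{i-1},X_i)$, $i\ge2$, let $C_i$ be the part of its cell where $\ell_{i+1}<F<\ell_{i-1}$. This is again a cell containing both points. For each jump $(X_{i-1},X_i)$, choose a closed disc

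$$U_i\subset C_{i+1}\cap\{F>\ell_{i+1}\}$$

centred at $X_i$. Comparing levels shows that $U_i$ meets none of the cells $C_l$ except $C_{i+1}$, and contains no other point of the route.

All the $C_i$ lie in $\{F<\ell_1\}$, so they miss a neighbourhood of $X_0$. We add to $F$ a smooth function with compact support in that neighbourhood, so that the value at $X_0$ becomes $F(X_1)+\delta_1$ and the gradient becomes $-u_1$. We keep the name $F$. Now $x_1=X_0$, $x_2=X_1$ is a run, with data $(s_1,\delta_1,1,b_1)$.

*Step 3. Following the route.* We extend this run by induction, starting with $f=F$. Each walk $(X_{i-1},X_i)$ is carried out inside $C_i$ by Lemma 3, with $Y=X_i$. If another walk follows, we end so close to $X_i$ that we are in $C_{i+1}$ and above the level of $X_{i+1}$.

Suppose instead that a jump $(X_{i-1},X_i)$ comes next, with data $q_j$ and direction $u$. We may not be able to reach $X_{i-1}$ exactly, so we correct the function near the landing point.

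By Lemma 3, the preceding walk can end at a point $x_l$ arbitrarily close to $X_{i-1}$, with $|b_{l-1}|\le\hat a_j/2$. Near $X_{i-1}$ we have $f=F$. Since $\hat a_j<G/2$, there is a unit vector $\tilde u$ with $g_l^T\tilde u=-\hat a_j$ such that $\tilde u\to u$ as $x_l\to X_{i-1}$. By Lemma 1(ii), we can give $d_l$ the direction $\tilde u$, with

$$1/\|d_l\|\ge\hat a_j/(8G^2). \tag{10}$$

Put $x_{l+1}=x_l+\hat s_j\tilde u$. As $x_l\to X_{i-1}$, we have $x_{l+1}\to X_i$, and the errors

$$e_0=F(x_l)-\hat\delta_j-F(x_{l+1}),\qquad e_1=\hat b_j-\nabla F(x_{l+1})^T\tilde u$$

tend to zero. Let $\psi_i$ be a fixed smooth function, supported in $U_i$ and equal to $1$ near $X_i$. Add to $f$ the function

$$P_i(x)=\psi_i(x)\big(e_0+e_1\tilde u^T(x-x_{l+1})\big).$$

If $x_l$ is close enough to $X_{i-1}$, then:

- $P_i$, its gradient and its Hessian have norm at most $2^{-i}$;
- the step from $x_l$ to $x_{l+1}$ has exactly the data $q_j$;
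- $x_{l+1}\in C_{i+1}$ and $f(x_{l+1})>f(X_{i+1})$.

The earlier iterates lie outside $U_i$, so the earlier steps are unaffected. Moreover, $C_{i+1}$ remains a cell. Indeed, on every vertical line $Q_v+P_i$ is increasing, and it differs from $Q_v$ only on a compact subset of $C_{i+1}$. Thus the two functions define the same set $C_{i+1}$.

Since $|\hat b_j|\le2L^2<G/2$, Lemma 3 applies to the next walk, and gives

$$1/\|d_{l+1}\|\ge|\hat b_j|/(8G^2). \tag{11}$$

This completes the induction. The limit $f=F+\sum P_i$ satisfies (a) and (b), and we have an infinite two-term run for it with $\|g_k\|\ge G/2$ for $k\ge2$. By (10) and (11), the jumps of stage $j$ contribute at least

$$2N_j\Big(\frac{m_j}{16G^2}\Big)^p\ge\frac2{(16G^2)^p}$$

to $\sum\|d_k\|^{-p}$. The series therefore diverges, which contradicts (ii). □

Call a rule *one-sided* if $(s,\delta,a,b)\in\mathcal R$ and $b'>b$ imply $(s,\delta,a,b')\in\mathcal R$. The Du-Chen and standard Wolfe rules are one-sided. So is every rule that does not test the new gradient, such as Goldstein's.

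**Corollary 1.** *(i) No feasible rule is $p$-safe for any $p<2$.*

*(ii) A feasible one-sided rule that is invariant under multiplication of $f$ by positive constants is not $p$-safe for any $p$.*

*Proof.* (i) For $0<a\le1$, an accepted step for $\varphi(s)=-as+s^2/2$ lies in $K_2$ and has $\delta\le a^2/2$. Thus (8) fails as $a\to0$.

(ii) Take any $(s,\delta,a,b)\in\mathcal R$. For all small $\lambda>0$, the quadruple $(s,\lambda\delta,\lambda a,1)$ lies in $\mathcal R$ and in a fixed $K_L$. It violates (8) as $\lambda\to0$. □

We now show that, up to its constants, (5) cannot be weakened within the one-sided rules.

**Theorem 2.** *A feasible one-sided rule $\mathcal R$ is $2$-safe if and only if for every $L\ge1$ there are $\rho_L,\sigma_L>0$ such that*

$$\delta\ge\rho_Ls^2\quad\text{and}\quad b\ge-2\sigma_Ls\qquad\text{on }\mathcal R\cap K_L. \tag{12}$$

*Proof.* If (12) holds, then on $\mathcal R\cap K_L$ both $a$ and $|b|$ are at most $(L+2\sigma_L)s$. This gives (8) with $p=2$.

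Conversely, assume (8) with $p=2$, and let $(s,\delta,a,b)\in\mathcal R\cap K_L$. The number $b'=Ls-a$ is at least $b$, so $(s,\delta,a,b')\in\mathcal R\cap K_L$. Hence

$$\delta\ge c_L(a+|b'|)^2\ge c_LL^2s^2 .$$

Also $c_La^2\le\delta\le as+Ls^2$, so $a\le M_Ls$ for a constant $M_L$. Therefore $b\ge-a-Ls\ge-(M_L+L)s$. □

Call a rule *scale-invariant* if it does not depend on the units of $f$ and $x$. This means that it is invariant under

$$(s,\delta,a,b)\mapsto(\mu s,\ \lambda\delta,\ \lambda a/\mu,\ \lambda b/\mu),\qquad\lambda,\mu>0 .$$

**Theorem 3.** *A feasible scale-invariant rule $\mathcal R$ is $2$-safe if and only if there is $c>0$ such that, on all of $\mathcal R$,*

$$\delta\ge cs(a+|b|)\qquad\text{and}\qquad|a+b|+|a-\delta/s|\ge c(a+|b|). \tag{13}$$

*Proof.* Write $S=a+|b|$, $m=\delta/s$ and $E=|a+b|+|a-m|$. On $K_L$ we have $E\le2Ls$. Thus (13) gives $\delta\ge c^2S^2/(2L)$, which is (8).

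Conversely, let $\mathcal R$ be $2$-safe. Take a quadruple in $\mathcal R$ and any $N>E$. For small $\varepsilon>0$, the rescaled quadruple

$$(\varepsilon,\ \varepsilon^2m/N,\ \varepsilon a/N,\ \varepsilon b/N)$$

lies in $\mathcal R\cap K_1$. Applying (8) and letting $N\downarrow E$ gives $mE\ge c'S^2$, where $c'>0$ depends only on $\mathcal R$. Since $E\le2S+m$ and $m\le S+E$, we obtain

$$m(2S+m)\ge c'S^2,\qquad E(S+E)\ge c'S^2 .$$

So both $m/S$ and $E/S$ are bounded away from zero. □

In the proof of Theorem 1 the parameters $\beta_k$ were at our disposal. The last theorem shows that one-sided rules need a condition forcing short steps even for a classical choice of $\beta_k$. Part (i) is essentially an observation of Powell [10], included for comparison. In part (ii), the idea of approaching a cycle geometrically comes from [11], and Whitney's theorem is used as in [9].

**Theorem 4.** *(i) Suppose that, on each $\mathcal R\cap K_L$, $\delta\to0$ implies $a\to0$ and $s\to0$. Then, under (a) and (b), every infinite PRP or PRP+ run has $\liminf\|g_k\|=0$.*

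*(ii) Let $\mathcal R$ be feasible and one-sided. Suppose that some $\mathcal R\cap K_L$ contains a sequence with $\delta\to0$, $a\to0$ and $s\not\to0$. Then there are a function on $R^3$ satisfying (a), (b) and an infinite PRP run with*

$$\beta_k>0\ \ (k\ge2),\qquad\sup\|d_k\|<\infty,\qquad\inf\|g_k\|>0 .$$

*Proof.* (i) Suppose that $\liminf\|g_k\|>0$. The gradients are bounded and $s_k\to0$, so $\beta_k\to0$. Hence $d_k$ is bounded and $d_k+g_k\to0$. Then $a_k-\|g_k\|\to0$, contrary to $a_k\to0$.

(ii) Passing to a subsequence, let $s\to\bar s>0$. As in Theorem 1, feasibility gives $(s_1,\delta_1,1,b^0)\in\mathcal R$ with $b^0<1$.

*Gradients along a given path.* Consider a polygonal path with unit directions $u_k$ and turning angles $\theta_k\in(0,\pi/2)$, $k\ge2$. Define unit vectors $n_k\perp u_k$ by $u_{k-1}=\cos\theta_k\,u_k+\sin\theta_k\,n_k$. Put $g_1=-u_1$ and $\lambda_1=1$. For $k\ge2$, given $a_k\ge0$ and $H_k>0$, put

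$$g_k=H_kn_k-a_ku_k,\qquad\lambda_k=a_k+H_k\cot\theta_k,\qquad\beta_k=\frac{H_k}{\lambda_{k-1}\sin\theta_k}>0 .$$

Then $d_k=\lambda_ku_k$ satisfies $d_k=-g_k+\beta_kd_{k-1}$, and

$$g_k^Tu_{k-1}=H_k\sin\theta_k-a_k\cos\theta_k. \tag{14}$$

The number $\beta_k$ is the PRP parameter exactly when

$$H_k^2-\Big(n_k^Tg_{k-1}+\frac{\|g_{k-1}\|^2}{\lambda_{k-1}\sin\theta_k}\Big)H_k+a_k^2+a_ku_k^Tg_{k-1}=0. \tag{15}$$

*A planar model.* For a planar path with $a_k=0$ for all $k\ge2$, equation (15) becomes

$$H_2=\frac{\cos^2\theta_2}{\sin\theta_2},\qquad\frac{H_k}{H_{k-1}}=\frac{\tan\theta_{k-1}}{\sin\theta_k}\pm\cos\theta_k\quad(k\ge3). \tag{16}$$

The sign is $+$ if the two successive turns have the same sense, and $-$ otherwise.

For a large integer $N$, choose $\theta'\in(\pi/4,\pi/3)$ and $\theta=\theta'+2\pi/N<\pi/2$ such that

$$\Big(\frac{\tan\theta'}{\sin\theta}-\cos\theta\Big)\Big(\frac{\tan\theta}{\sin\theta'}-\cos\theta'\Big)=1,$$

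with both factors positive. This is possible by the intermediate value theorem. Indeed, as $N\to\infty$ both factors tend uniformly to $\sec\theta'-\cos\theta'$, which increases from $1/\sqrt2$ to $3/2$ on this interval.

Let $Z_2,Z_3,\dots$ be a planar path with sides $\bar s$ that turns alternately left by $\theta$ and right by $\theta'$. A fixed rotation through $2\pi/N$ maps each $Z_k$ to $Z_{k+2}$, so the path has period $2N$. The even and the odd vertices form two concentric regular $N$-gons. Their radii differ, since successive equal chords of one circle turn in the same sense. Hence the $2N$ vertices are distinct.

Prepend a side of length $s_1$, so that the turn at $Z_2$ has a small angle $\theta_2$ and the same sense as the turn at $Z_3$. Denote the quantities of this model by bars. By (16), $\bar H_k$ is positive and has period $2$ for $k\ge3$, and every $\bar H_k$ tends to infinity as $\theta_2\to0$. Fix $\theta_2$ so small that

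$$\cos^2\theta_2>b^0,\qquad\bar H_k\sin\bar\theta_k\ge4L^2\quad(k\ge3). \tag{17}$$

*Lifting to $R^3$.* Let $z_k=\tau2^{-k}$, where $\tau>0$ is small. The constants in the $O$-terms below do not depend on $k$ or $\tau$. For $k\ge2$, choose quadruples in $\mathcal R\cap K_L$ whose first three entries satisfy

$$|s_k-\bar s|+\delta_k+a_k\le z_k^2 .$$

Put $x_k=(Z_k+y_k,z_k)$ for $k\ge2$, with $y_k=0$ for even $k$. For odd $k\ge3$, the two sides at $Z_k$ are not parallel. The inverse function theorem therefore gives $y_k=O(z_k^2)$ such that $\|x_k-x_{k-1}\|=s_{k-1}$ and $\|x_{k+1}-x_k\|=s_k$. Finally put $x_1=x_2-s_1\bar u_1$, regarding the vectors of the model as horizontal vectors of $R^3$.

The quantities $u_k,n_k,\theta_k$ of this path differ from those of the model by $O(z_k)$. Let $H_k$ be the larger root of (15). Then $H_2=\bar H_2+O(\tau)$. If $k\ge3$ and $H_{k-1}/\bar H_{k-1}\in[1/2,2]$, the bracket in (15) equals $H_{k-1}\bar H_k/\bar H_{k-1}+O(z_k)$, and the constant term is $O(z_k)$. So the root is real and

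$$H_k/\bar H_k=H_{k-1}/\bar H_{k-1}+O(z_k).$$

For small $\tau$, these ratios therefore stay in $[1/2,2]$ and converge to a limit $\omega$, and

$$g_k=\omega\bar H_k\bar n_k+O(z_k)\qquad(k\ge3). \tag{18}$$

In particular, $\|d_k\|=\lambda_k$ is bounded and $\|g_k\|$ is bounded away from zero.

Put $f_k=\sum_{i\ge k}\delta_i$, so that $f_k=O(z_k^2)$ for $k\ge2$. By (14) and (17), for small $\tau$ we have $g_2^Tu_1>b^0$, and $g_{k+1}^Tu_k\ge L^2$ for $k\ge2$. Since $\mathcal R$ is one-sided and $b\le L^2$ on $K_L$, every step has data in $\mathcal R$.

It remains to check the hypotheses of Lemma 4, with $\tau$ now fixed. Let $3\le k<l$ and $Z_k=Z_l$. Then $\|x_l-x_k\|\ge z_k/2$, while (18) gives $\|g_l-g_k\|=O(z_k)$. The horizontal part of $x_l-x_k$ is $O(z_k^2)$. The vertical parts of $x_l-x_k$, $g_k$ and $g_l$ are $O(z_k)$. Hence $f_l-f_k$, $g_k^T(x_l-x_k)$ and $g_l^T(x_l-x_k)$ are all $O(z_k^2)$, as required. For all other pairs of distinct indices, the distances are bounded away from zero and the values and gradients are bounded. Lemma 4 and the remark after it supply $f$. □

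Part (ii) applies to the standard Wolfe and Goldstein rules for all $0<c_1<c_2<1$. It is consistent with the PRP+ theorem of Gilbert and Nocedal [7], which assumes sufficient descent.

## 4. Discussion

The search (5) does not contain the strong Wolfe search. On $\varphi(s)=-as+\lambda s^2/2$ with $0<\lambda<\rho(1-c_2)$, it forces $b<-c_2a$, so the two have no step in common. Theorem 1 yields a rule that contains both. For $0<\rho<\sigma<1$, accept a step when

$$\delta\ge\rho s\min\{s,\ a+|b|\},\qquad b\ge-\sigma(a+2s). \tag{19}$$

Every step satisfying (5) satisfies (19). So does every strong Wolfe step with $c_1\ge2\rho$ and $c_2\le\sigma$. On $K_L$, the second inequality gives $(1-\sigma)a\le(L+2\sigma)s$, so $a+|b|\le M_Ls$ for a constant $M_L$. The first inequality then gives (8) with $p=2$, and so (19) is $2$-safe.

Our classification does not cover searches that use further information, such as rejected trial points, $\|g_k\|$, or the next direction as in [8]. The functions in the counterexamples need not be convex or twice differentiable, and the construction in Theorem 1 allows $\beta_k$ of both signs. For convex or smoother functions, or for a particular formula for $\beta_k$, more rules may be safe.
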